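\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,mathtools,hyperref}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}{Assumption}
\newtheorem{defn}{Definition}

\begin{document}

\title{Learning Near-Optimal Equilibria of Supermodular Potential Games in Polylogarithmically Many Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study weighted potential games in which $N$ agents choose scalar strategies from compact sets, and each utility combines a collective benefit with a private prospect theoretic reward. Utilities are continuous and the collective benefit is supermodular. Nothing is assumed concave or differentiable. We give learning rules that reach, with high probability, a pure profile from which no coalition of any size can raise the potential by more than $\eps R$ per member, where $R$ bounds the influence of the others on one agent's incentives. Such a profile is both an approximate Nash equilibrium and an approximate global maximizer of the potential. The agents send no messages. They share only a clock, a few parameters and public random numbers. Up to factors polylogarithmic in $N/\eps$, the rules take $\eps^{-1}$ rounds if agents observe their own expected utilities, and $\eps^{-3}$ rounds if they observe their own utilities against realized play. If utilities are bounded and Lipschitz and the ratios of the weights are polynomial in $N$, realized payoffs alone suffice, with $\eps^{-7}$ rounds. For small $\eps$ and $N\ge\eps^{-2}$, every rule of this kind needs $\Omega(\eps^{-1}\log N)$ rounds.
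\end{abstract}

\section{Introduction}
\noindent Robots that must meet, firms that choose a standard and workers who supply a joint effort all weigh a common benefit against a private cost. The resulting coordination games have a potential function, and usually many Nash equilibria. Some of these are poor, because improving on them requires many agents to move at once. The task of a learning rule is therefore to select an equilibrium, and the natural target is the maximizer of the potential.

Krishnan, Le Cadre and Bu\v si\'c~\cite{klb} study this task for agents who evaluate their private rewards by prospect theory (PT). They show that best response can stop at a poor equilibrium when the collective benefit is not differentiable, whereas a minorization-maximization (MM) scheme reaches the potential maximizer. Two obstacles remain. First, their potential is concave, which in general excludes the risk seeking over losses that is central to PT. They leave non concave models as an open direction. Second, each MM step is a joint optimization over all the agents. A sequel~\cite{kmlb} replaces concavity by smoothness and a proximal Polyak--\L ojasiewicz inequality. Under that inequality every stationary point is a global maximizer, so there are no poor equilibria to avoid.

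This paper asks whether agents with arbitrary PT preferences can learn the potential maximizer by themselves, quickly, when poor equilibria are present. We show that they can, approximately, provided that strategies are complements. Complementarity is the property by which coordination games are usually recognized~\cite{cooper}. It is not assumed in~\cite{klb,kmlb}, although their examples have it, up to reversing the order of one agent's strategies. For fixed accuracy, the number of rounds grows only polylogarithmically with the number of agents. The guarantee nevertheless holds for every agent and every coalition at once.

The rule works as follows. An agent keeps a score for each upward step in its strategy set. In each round a random threshold is announced, and the agent takes the steps whose scores, slightly perturbed, exceed it. It then adds to each score near the threshold a multiple of the gain from that step. The common threshold makes large groups move together, so each agent learns what a step is worth when it is taken in company. From time to time the agents adopt a new reference profile and become a little more reluctant to leave it. This status quo bias turns a guarantee on average into a guarantee for all coalitions.

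\section{Literature Review}
\noindent Potential games were introduced in~\cite{ms}; for supermodular games see~\cite{topkis}. The standard rule for selecting the potential maximizer is log-linear learning~\cite{blume}, which has payoff based versions~\cite{mardenshamma}. Its general finite time bounds are exponential in the number of agents~\cite{maddux}. With small noise it does take exponential time in binary coordination games on well connected networks~\cite{montanari}. Fast diffusion on all networks is known when the agents favor the same action, and both the noise and the payoff advantage are large enough~\cite{ky}. Global games select the potential maximizer of a supermodular game by means of noisy signals about payoffs~\cite{fmp}, and learning by similarity produces a related contagion~\cite{steiner}. Our agents also use threshold strategies, but their signal has no effect on payoffs, and no dominance regions are needed.

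Maximizing a supermodular function is a tractable problem for a central solver. Marginal vectors and the concave extension they generate are due to Edmonds~\cite{edmonds} and Lov\'asz~\cite{lovasz}. Bach~\cite{bach} extended them to products of intervals, using isotonic projection; see~\cite{als} for faster algorithms. Hazan and Kale~\cite{hk} combine subgradient steps with random thresholds, also under bandit feedback. Jaleel and Shamma~\cite{jaleel} give a distributed method in which agents exchange their estimates. Our basic update belongs to this family. These analyses bound the \emph{total} error in the potential. An error of $\eps N$ allows a fraction of the agents to be far from a best response, and reducing the total error to $\eps$ costs a number of iterations polynomial in $N$. Exact optimization with polynomially many queries needs $\tilde\Omega(N^{1/3})$ adaptive rounds, even for a central solver~\cite{cck}; see~\cite{cgjs} for upper bounds. To our knowledge, no rule with a polylogarithmic number of rounds was known to give a guarantee for every coalition.

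Several other tools are borrowed. The exponential Lyapunov function in Section~\ref{sec:drift} follows analyses of greedy tree packing~\cite{thorup} and of densest subset problems~\cite{cqt}. Random smoothing followed by acceleration appears in~\cite{dbw}, and the accelerated iteration is a standard form of Nesterov's method~\cite{nesterov}. Strengthening an approximate optimum into one that is good in every part, by repeated refinement, is similar in spirit to the computation of fair cuts in graphs~\cite{fair}. The lower bound uses the locality argument of distributed computing~\cite{linial}.

\subsection{Contributions}
\noindent We consider continuous supermodular weighted potential games with compact scalar strategy sets. Below, $\ell$ is a logarithm of the number of agents, the inverse accuracy, the inverse failure probability and the disparity between the agents' scales.
\begin{enumerate}
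\item We give a rule without communication that reaches a profile which is $\eps$-optimal against all coalitions in $O(\ell^6/\eps^3)$ plays. It uses the same feedback as best response. The bound does not depend on the PT preferences at all.
\item For bounded Lipschitz utilities, we obtain the same guarantee in $O(\ell^7/\eps^7)$ plays when each agent sees only its own realized payoff.
\item With expected utility feedback, we accelerate the rule to $O(\ell^{7/2}/\eps)$ rounds. A lower bound shows that this is optimal up to logarithmic factors among rules in which agents observe only their own utilities.
\end{enumerate}

\subsection{Structure of the paper}
\noindent Section~\ref{sec:pt} recalls prospect theory, and Section~\ref{sec:model} defines the game. Section~\ref{sec:marginal} describes the potential through marginal gains. The learning rules are in Section~\ref{sec:rules}, and the theorems and their proofs are in Section~\ref{sec:conv}. Section~\ref{sec:examples} gives examples.

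\section{Overview of Prospect Theory}\label{sec:pt}
\noindent Suppose that a strategy $y$ gives agent $i$ one of finitely many rewards, listed in increasing order as $r_{i,1}(y)\le\dots\le r_{i,n}(y)$. Under PT~\cite{kt,tk} the agent values it at
\begin{align}\label{eq:pt}
G_i(y)=\sum_{j=1}^n\tilde q_{i,j}\,V_i(r_{i,j}(y)).
\end{align}
The weights $\tilde q_{i,j}$ are increments of a distorted cumulative probability. The value function $V_i$ is typically concave on gains and convex on losses, with a kink or an infinite slope in between. Hence $G_i$ may have many local maxima. We will not use the form \eqref{eq:pt}, and allow $G_i$ to be any continuous function.

\subsection{Notation and symbols}
\noindent Vectors are ordered coordinatewise, and $\x=(x_i,\x_{-i})$ separates agent $i$ from the others. The indicator vector of a set $S$ is $\one_S$, and $\triangle$ is symmetric difference. The oscillation of a function is its supremum minus its infimum. We write $\sigma(r)=1/(1+e^{-r})$.

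\section{Game Model}\label{sec:model}
\noindent Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R$. Let $\mathcal X=\prod_i\mathcal X_i$. The utilities are
\begin{align}
J_i(\x)=a_i\J(\x)+G_i(x_i)+D_i(\x_{-i}),\qquad a_i>0.
\end{align}
With $D_i=0$ this is the model of~\cite{klb}, any regularizer being included in the collective benefit $\J$. The term $D_i$ does not affect incentives, and including it covers every weighted potential game. The potential is
\begin{align}
\Phi(\x)=\J(\x)+\sum_iG_i(x_i)/a_i .
\end{align}
A unilateral move by agent $i$ changes $J_i$ by $a_i$ times the change in $\Phi$.

\begin{asu}\label{as:cont}
The sets $\mathcal X_i$ are non empty and compact, and $\J$, $G_i$ and $D_i$ are continuous.
\end{asu}
\begin{asu}\label{as:super}
The function $\J$ is supermodular: for every $i$ and $y<y'$, the difference $\J(y',\x_{-i})-\J(y,\x_{-i})$ is non decreasing in $\x_{-i}$.
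\end{asu}
Finite strategy sets are allowed. Let $\underline\x$ and $\overline\x$ be the least and greatest elements of $\mathcal X$. The function
\begin{align}
h_i(y)=\J(y,\overline\x_{-i})-\J(y,\underline\x_{-i})
\end{align}
is non decreasing. Fix numbers $R_i>0$ and $\kappa$ with
\begin{align}
R_i\ge h_i(\overline x_i)-h_i(\underline x_i),\qquad \kappa\ge\frac{\sum_iR_i}{\min_iR_i}.
\end{align}
Thus $R_i$ bounds the influence of the others on the incentives of agent $i$. It does not involve the PT terms. One may always use a common bound $R_i=R$ and take $\kappa=N$.

\begin{defn}
A profile $\x\in\mathcal X$ is \emph{$\eps$-optimal} if
\begin{align}\label{eq:opt}
\Phi(\y)-\Phi(\x)\le\eps\sum_{i:\,y_i\ne x_i}R_i\qquad\forall\,\y\in\mathcal X.
\end{align}
\end{defn}
The $0$-optimal profiles are the potential-optimal equilibria of~\cite{klb}. At an $\eps$-optimal profile no agent $i$ can gain more than $\eps a_iR_i$, and the potential is within $\eps\sum_iR_i$ of its maximum. Moreover, suppose that a maximizer $\x^*$ has a margin $\gamma>\eps$, meaning that $\Phi(\x^*)-\Phi(\x)\ge\gamma\sum_{i:x_i\ne x_i^*}R_i$ for all $\x$. Then $\x^*$ is the only $\eps$-optimal profile.

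The game is played in synchronous rounds. A coordinator broadcasts random signals and receives nothing. We consider three kinds of feedback to agent $i$ after a round.
\begin{itemize}
\item \emph{Payoff feedback:} the number $J_i(\x)$, where $\x$ is the profile played.
\item \emph{Counterfactual feedback:} the function $J_i(\cdot,\x_{-i})$, as used by best response.
\item \emph{Expected feedback:} every agent fixes a mixed strategy for each value $\theta$ of the signal, and agent $i$ learns $\E[J_i(\cdot,\x_{-i})\mid\theta]$ for each $\theta$. This is the usual mixed strategy feedback in the game extended by the signal.
\end{itemize}
\begin{defn}
Fix the accuracy $\eps$, a failure probability $\zeta$ and the bound $\kappa$. A learning rule is \emph{decentralized} if the law of the signals depends only on these parameters, and each agent's behavior depends only on these parameters, the round number, the signals, private randomness, its own data $(\mathcal X_i,J_i,a_iR_i)$ and its own past feedback.
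\end{defn}
In particular, agents do not observe each other's strategies. Our rules need only $\mathcal X_i$ and the number $a_iR_i$ in advance. The next normalization is used only with payoff feedback.
\begin{asu}\label{as:bounded}
We have $\mathcal X_i\subseteq[0,1]$ and $|J_i|\le1$, the utility $J_i$ is $1$-Lipschitz in $x_i$, and $R_i=2/a_i$.
\end{asu}

\section{Characterizing the Potential by Marginal Gains}\label{sec:marginal}
\noindent Assumptions~\ref{as:cont} and~\ref{as:super} hold from now on. Fix $\eps,\zeta\in(0,1)$ and let $K=\lceil4/\eps\rceil$. We first show that each agent can restrict itself to a short menu, however irregular its preferences are.

\begin{lem}\label{lem:menu}
Each agent has a menu $y_{i,0}<\dots<y_{i,K_i}$ in $\mathcal X_i$, with $K_i<K$, and weights $\omega_{i,1},\dots,\omega_{i,K_i}$, such that the following hold.
\begin{enumerate}
\item For each $y\in\mathcal X_i$ there is a menu item $y'$ with $\Phi(y',\x_{-i})\ge\Phi(y,\x_{-i})-R_i/K$ for all $\x_{-i}$.
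\item $\omega_{i,k}\ge R_i/K$ and $\sum_k\omega_{i,k}\le2R_i$.
\item The function $\Phi(y_{i,k},\cdot)-\Phi(y_{i,k-1},\cdot)$ has absolute value and oscillation at most $\omega_{i,k}$.
\end{enumerate}
The agent can compute its menu and the numbers $a_i\omega_{i,k}$ from two rounds of counterfactual or expected feedback, or without any play under Assumption~\ref{as:bounded}.
\end{lem}
\begin{proof}
For any $y,y'$, the difference $\Phi(y,\cdot)-\Phi(y',\cdot)$ is monotone, with oscillation $|h_i(y)-h_i(y')|$. Cover $\mathcal X_i$ by at most $K$ non empty compact sets on each of which $h_i$ oscillates by at most $R_i/K$. In each set choose a maximizer of $\Phi(\cdot,\underline\x_{-i})$. These points satisfy property 1. Now delete, one at a time, any point that is weakly dominated by another remaining point. Property 1 is preserved. For two remaining points the difference takes both signs, so its absolute value is at most its oscillation. Hence
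\[
\omega_{i,k}=h_i(y_{i,k})-h_i(y_{i,k-1})+R_i/K
\]
satisfies properties 2 and 3. By monotonicity, dominance can be tested at $\underline\x_{-i}$ and $\overline\x_{-i}$. It therefore suffices to play $\underline\x$ once and $\overline\x$ once.

Under Assumption~\ref{as:bounded}, choose instead one point from each non empty set $\mathcal X_i\cap[\frac{k-1}K,\frac kK]$, $1\le k\le K$, and put $\omega_{i,k}=R_i(y_{i,k}-y_{i,k-1}+1/K)$. All three properties hold because $\Phi$ is $(R_i/2)$-Lipschitz in $x_i$.
\end{proof}

A \emph{step} $e=(i,k)$ is the move of agent $i$ from $y_{i,k-1}$ to $y_{i,k}$. Let $E$ be the set of steps. We identify the menu profile $(y_{i,k_i})_i$ with the set $S=\{(i,k):k\le k_i\}$, and call such sets \emph{profiles}. They are closed under union and intersection. Put
\[
\omega(S)=\sum_{e\in S}\omega_e,\qquad\Omega=\omega(E),\qquad d(S,T)=\omega(S\triangle T).
\]
On $\mathbb R^E$ we use the inner product $\langle\uu,\vv\rangle=\sum_e\omega_eu_ev_e$. The norm $\|\cdot\|$, gradients and projections all refer to it.

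Fix a reference profile $S^\circ$ and a switching cost $c\in[0,1]$, and define
\begin{align}\label{eq:psi}
\Psi(S)=\Phi(S)-c\,d(S,S^\circ).
\end{align}
Let $c_e=c$ for $e\in S^\circ$ and $c_e=-c$ otherwise. The \emph{marginal gain} of $e=(i,k)$ at a profile $S$, in which the others play $\x_{-i}$, is
\begin{align}
m_e(S)=\frac{J_i(y_{i,k},\x_{-i})-J_i(y_{i,k-1},\x_{-i})}{a_i\omega_e}+c_e .
\end{align}
It does not depend on the steps of agent $i$, and it is non decreasing in $S$. By Lemma~\ref{lem:menu}, $|m_e|\le2$ and $m_e$ has oscillation at most $1$. If $e\notin S$ and $S\cup\{e\}$ is a profile, then $\Psi(S\cup\{e\})-\Psi(S)=\omega_em_e(S)$. Adding the steps of $S\setminus T$ one by one to $T$ and to $S\cap T$ shows that
\begin{align}\label{eq:super}
\Psi(S\cup T)-\Psi(T)\ge\Psi(S)-\Psi(S\cap T).
\end{align}

\emph{Scores} are vectors in the cone
\[
\CC=\{\z\in\mathbb R^E:z_{i,1}\ge\dots\ge z_{i,K_i}\text{ for all }i\}.
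\]
For $\uu\in\CC$, each set $S(\uu,\theta)=\{e:u_e>\theta\}$ is a profile. List the steps in decreasing order of $u_e$, breaking ties by the lexicographic order of $(i,k)$. The set $B_e$ of steps listed before $e$ is a profile. Define the \emph{marginal vector} $\w(\uu)$ by $w_e(\uu)=m_e(B_e)$. The following properties are classical~\cite{edmonds,bach}.

\begin{lem}\label{lem:greedy}
Let $\uu\in\CC$ and $A=S(\uu,\theta)$, and let $T$ be any profile. Then
\begin{align}
\langle\w(\uu),\one_{A\setminus T}\rangle&\le\Psi(A\cup T)-\Psi(T),\label{eq:up}\\
\langle\w(\uu),\one_{T\setminus A}\rangle&\ge\Psi(T)-\Psi(A\cap T),\label{eq:down}\\
\langle\w(\uu),\one_T\rangle&\ge\Psi(T)-\Psi(\emptyset),\quad\text{with equality if }T=A.\label{eq:major}
\end{align}
\end{lem}
\begin{proof}
Add the steps of $A\setminus T$ to $T$ in the listed order. Step $e$ is added to $T\cup B_e$, so it gains at least $\omega_ew_e$. This gives \eqref{eq:up}. Add the steps of $T\setminus A$ to $A\cap T$ in the listed order. Step $e$ is added to $T\cap B_e$, so it gains at most $\omega_ew_e$. This gives \eqref{eq:down}. Taking $\theta$ large in \eqref{eq:down} gives the inequality in \eqref{eq:major}. For $T=A$ the sum telescopes.
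\end{proof}

Let $\eta_1,\dots,\eta_N$ be independent and uniform on $[-1,1]$. For $\z\in\CC$, let $\z+\eta\in\CC$ have entries $z_{i,k}+\eta_i$. Define
\[
\g(\z)=\E\,\w(\z+\eta),\qquad F(\z)=\E\langle\w(\z+\eta),\z+\eta\rangle,\qquad \bar m_e(\z,\theta)=\E\,m_e(S(\z+\eta,\theta)).
\]
Ties between different agents have probability zero. Conditioning on $\eta_i$ therefore gives, for $e=(i,k)$,
\begin{align}\label{eq:g}
g_e(\z)=\frac12\int_{z_e-1}^{z_e+1}\bar m_e(\z,\theta)\,d\theta .
\end{align}
Although $\Psi$ has no concavity or smoothness, $F$ has both, with a constant that does not depend on $N$.

\begin{lem}\label{lem:smooth}
For all $\z,\z'\in\CC$ we have $\|\g(\z')-\g(\z)\|_\infty\le\|\z'-\z\|_\infty$ and
\begin{align}\label{eq:smooth}
-\tfrac12\|\z'-\z\|^2\le F(\z')-F(\z)-\langle\g(\z),\z'-\z\rangle\le0 .
\end{align}
\end{lem}
\begin{proof}
Let $r=\|\z'-\z\|_\infty$. By monotonicity, $\bar m_e(\z',\theta)\le\bar m_e(\z,\theta-r)$. The function $\psi(t)=\frac12\int_{t-1}^{t+1}\bar m_e(\z,\theta)d\theta$ is $\frac12$-Lipschitz, since $m_e$ has oscillation at most $1$. Hence
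\[
g_e(\z')\le\psi(z'_e-r)\le\psi(z_e)+r=g_e(\z)+r .
\]
Exchanging $\z$ and $\z'$ proves the first claim.

For $\uu,\uu'\in\CC$, \eqref{eq:major} gives $\langle\w(\uu)-\w(\uu'),\one_{S(\uu',\theta)}\rangle\ge0$ for all $\theta$, and $\langle\w(\uu)-\w(\uu'),\one_E\rangle=0$. The vector $\uu'$ is a multiple of $\one_E$ plus a non negative combination of the vectors $\one_{S(\uu',\theta)}$. Thus $\langle\w(\uu'),\uu'\rangle\le\langle\w(\uu),\uu'\rangle$. Taking $\uu=\z+\eta$ and $\uu'=\z'+\eta$ and averaging gives the upper bound in \eqref{eq:smooth}.

So $F$ is concave, and the Lipschitz map $\g$ is its gradient on the interior of $\CC$. Almost everywhere, the Jacobian of $\g$ exists and is self adjoint. Its operator norm for $\|\cdot\|$ then equals its spectral radius, which is at most $1$ by the first claim. Hence $\g$ is $1$-Lipschitz for $\|\cdot\|$ on $\CC$. Integrating along the segment from $\z$ to $\z'$ gives the lower bound.
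\end{proof}

\section{Learning Dynamics}\label{sec:rules}
\noindent Let $\ell$ be the least positive integer with $e^\ell\ge(\kappa/\zeta)(800\ell/\eps)^8$, and put
\begin{align}\label{eq:par}
\beta=\frac{\eps}{800\ell},\qquad\delta=100\beta .
\end{align}
Then $\ell=O(\log(2\kappa/(\eps\zeta)))$ and $e^\ell\ge\beta^{-8}$. Let $\Pi$ be the projection onto $\CC$. It is a separate isotonic regression for each agent, so it needs no communication.

\begin{defn}
\emph{Staged learning} starts from $S^0=\emptyset$ and has $\ell$ stages. Stage $j$ uses the reference profile $S^\circ=S^{j-1}$ and the switching cost $c=2j\delta\le\eps/4$. The agents run one of the two rules below and obtain scores $\z$. The coordinator then broadcasts $\vartheta$ with $\mathbb P(\vartheta<r)=\sigma(\beta r)$, the agents draw fresh noise $\eta$, and $S^j=S(\z+\eta,\vartheta)$. After the last stage the agents play $S^\ell$ forever.
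\end{defn}
Each agent needs only its own part of $S^j$. The switching cost is a bias in its own bookkeeping, and is never paid.

\begin{defn}
\emph{Threshold learning} (TL) uses $M=4$ with counterfactual feedback and $M=4K^3/\beta$ with payoff feedback. Put
\[
W=\frac{2\ell}\beta,\qquad\rho=\frac1{M(W+2)},\qquad\tau=\Big\lceil\frac{\ell}{\rho\beta^2}\Big\rceil .
\]
The stage starts from $\z=0$. The coordinator draws its length uniformly from $\{\tau,\dots,2\tau-1\}$. In each round it broadcasts $\theta$ uniform on $[-W-2,W+2]$, and the agents draw fresh noise $\eta$.
\begin{enumerate}
\item With counterfactual feedback they play $S=S(\z+\eta,\theta)$. They set $\hat g_e=m_e(S)$ if $|z_e-\theta|\le1$, and $\hat g_e=0$ otherwise.
\item With payoff feedback they play the profile $\x$ given by $S(\tilde\z+\eta,\theta)$, where $\tilde z_{i,k}=z_{i,k}-k\beta/K$. Let $p_{i,k}$ be the probability over $\eta_i$ that $x_i=y_{i,k}$. For $e=(i,k)$ with $|\tilde z_e-\theta|\le1-\beta/K$ they set
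\begin{align}\label{eq:bandit}
\hat g_e=\frac{J_i(\x)}{a_i\omega_e}\left(\frac{\one\{x_i=y_{i,k}\}}{p_{i,k}}-\frac{\one\{x_i=y_{i,k-1}\}}{p_{i,k-1}}\right)+c_e ,
\end{align}
and otherwise $\hat g_e=0$.
\end{enumerate}
They then replace $\z$ by $\Pi(\z+\hat\g/M)$, with each entry clipped to $[-W,W]$.
\end{defn}

\begin{defn}
\emph{Accelerated threshold learning} (ATL) uses expected feedback. Put $\alpha=\beta/\sqrt\ell$ and $\z(0)=\vv(0)=0$, and iterate
\begin{gather*}
\bar\z(t)=\frac{\z(t)+\alpha\vv(t)}{1+\alpha},\qquad
\vv(t+1)=\Pi\Big(\frac{\vv(t)+\g(\bar\z(t))/\alpha}{1+\alpha}\Big),\\
\z(t+1)=\frac{\z(t)+\alpha\vv(t+1)}{1+\alpha}.
\end{gather*}
In round $t$ the agents use the strategies $\theta\mapsto S(\bar\z(t)+\eta,\theta)$, and each obtains its own entries of $\g(\bar\z(t))$ from \eqref{eq:g}. The stage returns $\vv(t)$ for $t=\lceil8\ell/\alpha\rceil$.
\end{defn}

\section{Convergence of Learning Dynamics}\label{sec:conv}

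\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:cont} and~\ref{as:super} hold, let $\eps,\zeta\in(0,1)$, and let $\ell=O(\log(2\kappa/(\eps\zeta)))$ be as above. Staged learning is decentralized, and its final profile is $\eps$-optimal with probability at least $1-\zeta$. The number of rounds is
\begin{enumerate}
\item $O(\ell^6/\eps^3)$ for TL with counterfactual feedback;
\item $O(\ell^7/\eps^7)$ for TL with payoff feedback, which also requires Assumption~\ref{as:bounded};
\item $O(\ell^{7/2}/\eps)$ for ATL with expected feedback.
\end{enumerate}
The implied constants are absolute.
\end{thm}

The main point of the proof is that the error of a stage is proportional to the weight of the steps that are nearly tied, up to an exponentially small term. The switching costs then make this weight shrink geometrically from stage to stage.

\subsection{Two Drift Inequalities}\label{sec:drift}
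\noindent Fix a stage and condition on the earlier ones, so that $\Psi$ is fixed. Let $S^-$, $S^*$ and $S^+$ be profiles that maximize $\Psi-\delta\omega$, $\Psi$ and $\Psi+\delta\omega$, respectively. By \eqref{eq:super},
\[
-\delta\,\omega(S^*\setminus S^+)\ge\Psi(S^*\cup S^+)-\Psi(S^+)\ge\Psi(S^*)-\Psi(S^*\cap S^+)\ge0 .
\]
Hence $S^*\subseteq S^+$. The same argument applied to $\Psi-\delta\omega$ gives $S^-\subseteq S^*$. We call $U=S^+\setminus S^-$ the set of \emph{undecided} steps.

Let $s_e=-1$ for $e\in S^*$ and $s_e=1$ otherwise, and write $b_e=\beta s_ez_e$. A score points the right way when $b_e<0$. Define
\[
P(\z)=\sum_{e\notin U}\omega_e\exp(b_e),\qquad Q(\z)=\sum_{e\in E}\omega_e\log(1+\exp(b_e)).
\]
Both functions are convex, with gradients
\[
(\nabla P)_e=\beta s_e\exp(b_e)\one\{e\notin U\},\qquad(\nabla Q)_e=\beta s_e\sigma(b_e).
\]
Since $\sigma(b)\le\min(1,e^b)$,
\begin{align}\label{eq:mass}
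\sum_e\omega_e\sigma(b_e)\le\omega(U)+P(\z).
\end{align}
The expected loss from ending the stage with scores $\z$ is
\[
\LL(\z)=\Psi(S^*)-\E\,\Psi(S(\z+\eta,\vartheta)).
\]

\begin{lem}\label{lem:drift}
For every $\z\in\CC$,
\begin{align}
\langle\g(\z),\nabla P(\z)\rangle&\le-94\beta^2P(\z),\label{eq:dP}\\
\langle\g(\z),\nabla Q(\z)\rangle&\le-\beta\LL(\z)+4\beta^2\big(\omega(U)+P(\z)\big).\label{eq:dQ}
\end{align}
\end{lem}
\begin{proof}
Let $\uu=\z+\eta$ and $\w=\w(\uu)$. Apply \eqref{eq:up} with $T=S^+$ and \eqref{eq:down} with $T=S^-$. By the optimality of these profiles, for every $\theta$,
\[
\sum_{e\notin S^+,\ u_e>\theta}\omega_e(w_e+\delta)\le0,\qquad\sum_{e\in S^-,\ u_e\le\theta}\omega_e(-w_e+\delta)\le0 .
\]
Integrate the first inequality against $\beta e^{\beta\theta}d\theta$ and the second against $\beta e^{-\beta\theta}d\theta$, and add. We get
\[
\sum_{e\notin U}\omega_e\exp(\beta s_eu_e)(s_ew_e+\delta)\le0 .
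\]
Here $|\exp(\beta s_eu_e)-\exp(b_e)|\le2\beta\exp(b_e)$ and $|s_ew_e+\delta|\le3$. Therefore
\[
\sum_{e\notin U}\omega_e\exp(b_e)s_ew_e\le-(\delta-6\beta)P(\z).
\]
Averaging over $\eta$ and multiplying by $\beta$ gives \eqref{eq:dP}.

By \eqref{eq:major}, $\Psi(S^*)-\Psi(S(\uu,\vartheta))\le\langle\w,\one_{S^*}-\one_{S(\uu,\vartheta)}\rangle$. Step $e$ belongs to $S(\uu,\vartheta)$ with probability $\sigma(\beta u_e)$. The mean of the right side over $\vartheta$ is thus $-\sum_e\omega_ew_es_e\sigma(\beta s_eu_e)$. Since $\log\sigma$ is $1$-Lipschitz, $|\sigma(\beta s_eu_e)-\sigma(b_e)|\le2\beta\sigma(b_e)$. Using $|w_e|\le2$ and averaging over $\eta$,
\[
\LL(\z)\le-\sum_e\omega_eg_e(\z)s_e\sigma(b_e)+4\beta\sum_e\omega_e\sigma(b_e).
\]
Multiplying by $\beta$ and using \eqref{eq:mass} gives \eqref{eq:dQ}.
\end{proof}

The constraint $\z\in\CC$ is compatible with both functions.

\begin{lem}\label{lem:normal}
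Let $\z\in\CC$, and let $\nu$ satisfy $\langle\nu,\z'-\z\rangle\le0$ for all $\z'\in\CC$. Then $\langle\nu,\nabla P(\z)\rangle\ge0$ and $\langle\nu,\nabla Q(\z)\rangle\ge0$. Consequently, applying $\Pi$ increases neither $P$ nor $Q$.
\end{lem}
\begin{proof}
As $k$ increases, the steps $(i,k)$ lie first in $S^-$, then in $U$, and then outside $S^+$. On these three parts $\nabla P$ is negative, zero and positive, and within a part it depends only on the score. So $z_{i,k}=z_{i,k+1}$ implies $(\nabla P)_{i,k}\le(\nabla P)_{i,k+1}$. Hence $\z-t\nabla P(\z)\in\CC$ for small $t>0$, which gives $\langle\nu,\nabla P(\z)\rangle\ge0$. The argument for $Q$ is the same, with the two parts $S^*$ and $E\setminus S^*$.

If $\z=\Pi\vv$, then $\nu=\vv-\z$ satisfies the hypothesis. By convexity, $P(\vv)\ge P(\z)+\langle\nabla P(\z),\nu\rangle\ge P(\z)$, and likewise for $Q$.
\end{proof}

\subsection{Convergence of Threshold Learning}

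\begin{lem}\label{lem:est}
Consider TL with counterfactual feedback, or with payoff feedback under Assumption~\ref{as:bounded}. Conditionally on the current scores $\z$,
\[
|(W+2)\E\hat g_e-g_e(\z)|\le3\beta,\qquad(W+2)\E\hat g_e^2\le M,\qquad|\hat g_e|\le M .
\]
\end{lem}
\begin{proof}
The signal has density $1/(2(W+2))$ on the window in which $\hat g_e$ can be non zero, and this window has length at most $2$. With counterfactual feedback the claims follow from \eqref{eq:g} and $|m_e|\le2$.

With payoff feedback, fix $e=(i,k)$ and $\theta$ in the window. Consecutive entries of $\tilde\z$ for agent $i$ differ by at least $\beta/K$. So the agent plays $y_{i,k}$ when $\eta_i-(\theta-\tilde z_e)\in(0,\beta/K]$, and $y_{i,k-1}$ when this quantity lies in $(-\beta/K,0]$. Both ranges of $\eta_i$ lie in $[-1,1]$, so $p_{i,k},p_{i,k-1}\ge\beta/(2K)$. Also $a_i\omega_e\ge2/K$. The first term of \eqref{eq:bandit} therefore has absolute value at most $K^2/\beta$ and conditional second moment at most $K^3/\beta$. As $|c_e|\le1$, the last two claims follow.

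Given $\theta$, the strategy $x_i$ is independent of $\x_{-i}$. Hence $\E[\hat g_e\mid\theta]=\bar m_e(\tilde\z,\theta)$ in the window. The window omits a set of length $2\beta/K$ from the integral \eqref{eq:g} for $g_e(\tilde\z)$, which changes $g_e(\tilde\z)$ by at most $2\beta$. Finally, $|g_e(\tilde\z)-g_e(\z)|\le\beta$ by Lemma~\ref{lem:smooth}.
\end{proof}

\begin{prop}\label{prop:tl}
In the setting of Lemma~\ref{lem:est}, the scores $\z$ returned by a stage of TL satisfy
\begin{align}\label{eq:stage}
\E\,\LL(\z)\le11\beta\,\omega(U)+\Omega e^{-\ell}.
\end{align}
\end{prop}
\begin{proof}
Let $\z(t)$ be the scores after $t$ rounds, with the process continued to time $2\tau$. Condition on $\z(t)=\z$ and put $\xi_e=\beta s_e\hat g_e/M$. Since $|\xi_e|\le1$, Lemma~\ref{lem:est} gives
\[
\E[\exp(\xi_e)-1]\le\E\xi_e+\E\xi_e^2\le\rho\big(\beta s_eg_e(\z)+4\beta^2\big).
\]
Adding $\hat\g/M$ to $\z$ adds $\xi_e$ to $b_e$. We also have $\log(1+e^{b+\xi})\le\log(1+e^b)+\sigma(b)(e^\xi-1)$. The projection increases neither $P$ nor $Q$, by Lemma~\ref{lem:normal}. Clipping can raise $b_e$ only to the value $-\beta W=-2\ell$, so it increases each function by at most $\Omega e^{-2\ell}$. With Lemma~\ref{lem:drift} and \eqref{eq:mass}, we obtain
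\begin{align}
\E P(\z(t+1))&\le(1-\rho\beta^2)P(\z)+\Omega e^{-2\ell},\label{eq:recP}\\
\E Q(\z(t+1))&\le Q(\z)-\rho\beta\LL(\z)+8\rho\beta^2\big(\omega(U)+P(\z)\big)+\Omega e^{-2\ell}.\label{eq:recQ}
\end{align}
By \eqref{eq:par}, $M\le\beta^{-4}$ and $W+2\le\beta^{-2}$. Hence $\rho\beta^2\ge\beta^8\ge e^{-\ell}$. Since $P(0)\le\Omega$, iterating \eqref{eq:recP} gives
\[
\E P(\z(t))\le2\Omega e^{-\ell}\qquad\text{for all }t\ge\tau .
\]
Since $b_e\le2\ell$, we also have $0\le Q\le(1+2\ell)\omega(U)+P$ along the process. Sum \eqref{eq:recQ} over $\tau\le t<2\tau$ and divide by $\rho\beta\tau\ge\ell/\beta$. This yields
\begin{align*}
\frac1\tau\sum_{t=\tau}^{2\tau-1}\E\LL(\z(t))
&\le\frac\beta\ell\big((1+2\ell)\omega(U)+2\Omega e^{-\ell}\big)+8\beta\big(\omega(U)+2\Omega e^{-\ell}\big)+\beta\Omega e^{-\ell}\\
&\le11\beta\,\omega(U)+19\beta\,\Omega e^{-\ell}.
\end{align*}
The left side is the expected loss of the returned scores, and $19\beta\le1$.
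\end{proof}

\subsection{Convergence of Accelerated Threshold Learning}

\begin{prop}\label{prop:atl}
The scores returned by a stage of ATL satisfy \eqref{eq:stage}.
\end{prop}
\begin{proof}
Put $\mu=\alpha^2=\beta^2/\ell$, and let $\z^*$ maximize $F_\mu=F-\frac\mu2\|\cdot\|^2$ over $\CC$. We first bound the loss at $\z^*$, and then the distance of the iterates from $\z^*$.

The vector $\nu=\g(\z^*)-\mu\z^*$ satisfies the hypothesis of Lemma~\ref{lem:normal}. Evaluate $b_e$, $P$ and $Q$ at $\z^*$. By \eqref{eq:dP}, $\mu\langle\z^*,\nabla P\rangle\le-\beta^2P$, that is,
\[
\sum_{e\notin U}\omega_e(b_e+\ell)\exp(b_e)\le0 .
\]
The inequality $re^r\ge e^r-1$, with $r=b+\ell$, gives
\begin{align}\label{eq:elem}
(b+\ell)e^b\ge e^b-e^{-\ell}.
\end{align}
Hence $P\le\Omega e^{-\ell}$. Next, $-b\sigma(b)\le\max(0,-be^b)$. This is at most $1$, and by \eqref{eq:elem} it is also at most $\ell e^b+e^{-\ell}$. Using the first bound on $U$ and the second elsewhere,
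\[
-\langle\z^*,\nabla Q\rangle=-\sum_e\omega_eb_e\sigma(b_e)\le\omega(U)+\ell P+\Omega e^{-\ell}.
\]
By \eqref{eq:dQ} and Lemma~\ref{lem:normal},
\begin{align}\label{eq:losszstar}
\LL(\z^*)\le-\frac\mu\beta\langle\z^*,\nabla Q\rangle+4\beta(\omega(U)+P)\le5\beta\,\omega(U)+6\beta\,\Omega e^{-\ell}.
\end{align}

We now recall the analysis of the accelerated iteration. Write $\z,\vv,\bar\z$ for the iterates at time $t$ and $\z',\vv'$ for those at time $t+1$. All lie in $\CC$. Let
\[
\Lambda(\uu)=F(\bar\z)+\langle\g(\bar\z),\uu-\bar\z\rangle-\tfrac\mu2\|\uu\|^2 ,
\]
so that $\Lambda\ge F_\mu$ on $\CC$. The point $\vv'$ maximizes over $\CC$ the function $\alpha\Lambda-\frac\mu2\|\cdot-\vv\|^2$, which is strongly concave with modulus $(1+\alpha)\mu$. Also $\z'-\bar\z=\frac\alpha{1+\alpha}(\vv'-\vv)$. By \eqref{eq:smooth}, the concavity of $\Lambda$ and the optimality of $\vv'$,
\begin{align*}
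(1+\alpha)F_\mu(\z')&\ge\Lambda(\z)+\alpha\Lambda(\vv')-\tfrac\mu2\|\vv'-\vv\|^2\\
&\ge F_\mu(\z)+\alpha F_\mu(\z^*)-\tfrac\mu2\|\z^*-\vv\|^2+\tfrac{(1+\alpha)\mu}2\|\z^*-\vv'\|^2 .
\end{align*}
Thus $F_\mu(\z^*)-F_\mu(\z(t))+\frac\mu2\|\z^*-\vv(t)\|^2$ shrinks by a factor of at least $1+\alpha$ in each round. Its initial value is $F(\z^*)-F(0)$. We have $\|\g\|\le2\sqrt\Omega$ everywhere, and $\langle\nu,\z^*\rangle\ge0$ gives $\|\z^*\|\le2\sqrt\Omega/\mu$. So the initial value is at most $4\Omega/\mu$. Since $1+\alpha\ge e^{\alpha/2}$, the returned vector $\vv$ satisfies
\[
\|\vv-\z^*\|\le\sqrt{8\Omega}\,\mu^{-1}e^{-2\ell}.
\]

Finally, round $\vv$ and $\z^*$ with the same $\eta$ and $\vartheta$. They disagree on step $e$ with probability at most $\frac\beta4|v_e-z^*_e|$, and $|\Psi(S)-\Psi(T)|\le2d(S,T)$. By the Cauchy--Schwarz inequality,
\[
\LL(\vv)-\LL(\z^*)\le\tfrac\beta2\sqrt\Omega\,\|\vv-\z^*\|\le\frac{2\ell}\beta\,\Omega e^{-2\ell}\le\beta\,\Omega e^{-\ell}.
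\]
Together with \eqref{eq:losszstar}, this gives \eqref{eq:stage}.
\end{proof}

\subsection{From Stages to All Coalitions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the largest gain that remains after stage $j$, net of switching costs:
\[
\Delta_j=\max_T\big\{\Phi(T)-\Phi(S^j)-2j\delta\,d(T,S^j)\big\}\ge0 ,
\]
where $T$ ranges over profiles. By Lemma~\ref{lem:menu}, $\Delta_0\le\Omega$.

Consider stage $j$, with its $\Psi$, $S^\pm$ and $U$. Its switching cost exceeds the previous one by $2\delta$. The optimality of $S^\pm$ and the definition of $\Delta_{j-1}$ therefore give
\[
-\delta\,d(S^\pm,S^{j-1})\le\Psi(S^\pm)-\Psi(S^{j-1})\le\Delta_{j-1}-2\delta\,d(S^\pm,S^{j-1}).
\]
Hence $d(S^\pm,S^{j-1})\le\Delta_{j-1}/\delta$, and so $\omega(U)\le2\Delta_{j-1}/\delta$. By the triangle inequality for $d$, every profile $T$ satisfies
\[
\Phi(T)-\Phi(S^j)-2j\delta\,d(T,S^j)\le\Psi(T)-\Psi(S^j).
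\]
Thus $\Delta_j\le\Psi(S^*)-\Psi(S^j)$. Propositions~\ref{prop:tl} and~\ref{prop:atl} now give
\[
\E\Delta_j\le\frac{22\beta}\delta\,\E\Delta_{j-1}+\Omega e^{-\ell}\le\tfrac13\E\Delta_{j-1}+\Omega e^{-\ell}.
\]
It follows that $\E\Delta_\ell\le\frac52\Omega e^{-\ell}\le5e^{-\ell}\sum_iR_i$. By Markov's inequality,
\begin{align}\label{eq:good}
\Delta_\ell\le\tfrac\eps4\min_iR_i
\end{align}
except with probability at most $20\kappa e^{-\ell}/\eps\le\zeta$.

Suppose that \eqref{eq:good} holds, and let $\x$ be the final profile $S^\ell$. Take any $\y\in\mathcal X$ with $\y\ne\x$, and put $\Sigma=\sum_{i:y_i\ne x_i}R_i$. Replace the coordinates in which $\y$ differs from $\x$ by menu items, one at a time, using Lemma~\ref{lem:menu}. We obtain a profile $T$ with $\Phi(\y)\le\Phi(T)+\frac\eps4\Sigma$ and $d(T,S^\ell)\le2\Sigma$. Since $2\ell\delta=\eps/4$,
\[
\Phi(\y)-\Phi(\x)\le\tfrac\eps4\Sigma+\tfrac\eps4\cdot2\Sigma+\Delta_\ell\le\eps\Sigma .
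\]
This is \eqref{eq:opt}.

Every operation uses only an agent's own scores, noise and feedback, together with the signals and the common parameters. So the rule is decentralized. TL uses at most $2+2\ell\tau=O(M\ell^6/\eps^3)$ rounds, where $M=4$ or $M=O(\ell/\eps^4)$. ATL uses $2+\ell\lceil8\ell/\alpha\rceil=O(\ell^{7/2}/\eps)$ rounds.
\end{proof}

\subsection{A Lower Bound}

\begin{thm}\label{thm:lower}
Let $0<\eps\le1/32$ and $N\ge1/\eps$. There are two games satisfying Assumptions~\ref{as:cont} and~\ref{as:super}, with $\mathcal X_i=\{0,1\}$ and $a_i=R_i=1$, with the following property. Suppose that a decentralized rule, with any of the three kinds of feedback, yields after $t$ rounds an $\eps$-optimal profile with probability greater than $1/2$ in both games. Then
\[
t\ge\frac{\log_2(16\eps N)}{128\,\eps}.
\]
\end{thm}
\begin{proof}
Let $q=\lfloor1/(32\eps)\rfloor$, $r=\lfloor\log_2(N/q)\rfloor\ge5$ and $H=qr-1$. Form layers $j=0,\dots,H$ with $n_j=2^{\lfloor j/q\rfloor}$ agents. This uses $q(2^r-1)\le N$ agents. Any other agents have utility zero and affect nobody. Put $C_j=4\eps(n_0+\dots+n_j)$ and $C_{-1}=0$. Then $C_j\le8\eps qn_j\le n_j/4$. Define
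\[
\J(\x)=-\sum_{j<H}\frac{C_j}{n_jn_{j+1}}\sum_{i\in\text{layer }j}\ \sum_{i'\in\text{layer }j+1}|x_i-x_{i'}| .
\]
This function is supermodular. For $i$ in layer $j$ we have $h_i(1)-h_i(0)\le2(C_{j-1}+C_j)/n_j\le1$. Let $J_i$ be $G_i$ plus those terms of $\J$ that involve $i$. In the first game, $G_i=-2\eps x_i$ in all layers. The second game differs only in that $G_i=x_i/2$ in layer $H$.

In the first game, moving all the layers to $0$ raises $\Phi$ by at least $2\eps$ per agent moved. So every layer plays $0$ at an $\eps$-optimal profile. In the second game, let $f_j$ be the fraction of layer $j$ that plays $0$. Moving all the layers to $1$ raises $\Phi$ by at least
\begin{align*}
&\sum_{j<H}C_j(f_j-f_{j+1})-2\eps\sum_{j<H}n_jf_j+\tfrac12n_Hf_H\\
&\qquad=2\eps\sum_{j<H}n_jf_j+\big(\tfrac12n_H-C_{H-1}\big)f_H\ \ge\ 2\eps\sum_{j\le H}n_jf_j .
\end{align*}
So every layer plays $1$ at an $\eps$-optimal profile.

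Run the rule in both games with the same signals and the same private randomness. An agent's feedback depends only on its own play and that of the adjacent layers. By induction, after $t$ rounds all agents in layers $j<H-t$ have the same history in both games. If $t<H$, the agent in layer $0$ makes the same final choice in both, so the two success probabilities sum to at most $1$. Hence $t\ge H\ge qr/2$. It remains to note that $q\ge1/(64\eps)$ and $r\ge\log_2(16\eps N)$.
\end{proof}

For equal $R_i$, constant $\zeta<1/2$, $\eps\le1/32$ and $N\ge\eps^{-2}$, ATL is therefore optimal among decentralized rules up to a factor $O(\log^{5/2}N)$.

\section{Examples}\label{sec:examples}

\subsection{Rendezvous with Distorted Costs}
\noindent In the rendezvous example of~\cite{klb}, the collective benefit is minus the sum of the pairwise $L_1$ distances between agents in the plane. The private costs and the regularizer are additive over the two coordinates. Some of the costs are concave, so the corresponding rewards are convex, and the example is studied there by simulation. Confine $N$ agents to a square of side $s$ and treat each coordinate as an agent. Assumptions~\ref{as:cont} and~\ref{as:super} hold with $R_i=2(N-1)s$ and $\kappa=2N$. Theorem~\ref{thm:main} then applies with counterfactual or expected feedback, for arbitrary continuous costs of this additive form.

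\subsection{Choosing a Convention on a Network}
\noindent Let the agents be the vertices of a connected graph with degrees $d_i$. Let $\mathcal X_i=\{0,1\}$ and
\[
J_i(\x)=\frac12\Big(\gamma_ix_i-\frac1{d_i}\sum_{i'\sim i}|x_i-x_{i'}|\Big),\qquad|\gamma_i|\le1 .
\]
Here $\gamma_i$ is the agent's perceived advantage of convention $1$, and it may have either sign. All three assumptions hold, with $a_i=1/(2d_i)$, $R_i=4d_i$ and $\kappa=N^2$.

Write $\operatorname{vol}A=\sum_{i\in A}d_i$. Suppose that the number of edges leaving any set $A$ satisfies $\operatorname{cut}A\ge\phi\min(\operatorname{vol}A,\operatorname{vol}A^c)$, where $\phi\le1$, and that $|\gamma_i|\le\phi/2$. Both conventions are then strict Nash equilibria. Suppose also that the degree weighted mean $\bar\gamma$ of the $\gamma_i$ is positive. If $A$ is the set of agents playing $0$, then
\[
\Phi(\one)-\Phi(\x)=\operatorname{cut}A+\sum_{i\in A}d_i\gamma_i\ge\bar\gamma\operatorname{vol}A .
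\]
For $\operatorname{vol}A\le\operatorname{vol}A^c$ this follows from $\bar\gamma\le\phi/2$. Otherwise, write the sum over $A$ as the total minus the sum over $A^c$. So $\one$ is the only $(\bar\gamma/5)$-optimal profile. With probability at least $1-\zeta$, \emph{every} agent adopts the convention that is preferred on average after $O(\bar\gamma^{-7}\log^7(N/(\bar\gamma\zeta)))$ plays, having seen only its own payoffs and the signals. Log-linear learning with small noise can need exponential time on such graphs, even when all the $\gamma_i$ are equal~\cite{montanari}.

\subsection{The Role of the Assumptions}
\noindent Concavity of $\J$ cannot replace complementarity once agents are risk seeking. On a cubic graph take $\mathcal X_i=[0,1]$, $a_i=1$, $G_i=3(x_i^2-x_i)$ and $\J=-\sum(x_i+x_{i'}-1)^2$, where the sum is over edges. Up to a constant, $\Phi$ is the expected size of the cut obtained by rounding the $x_i$ independently. Maximizing it to within a small constant times $N$ is NP-hard~\cite{ak}, even for a central solver.

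The potential is needed as well. Let agent $1$ have a dominant binary action, and let each later agent wish to match its predecessor. This game is supermodular, but the coupling in the proof of Theorem~\ref{thm:lower} shows that a decentralized rule needs $N-1$ rounds to reach its equilibrium.

\section{Conclusions and Future Work}
\noindent In continuous potential games with scalar, complementary strategies, learning an approximately potential-optimal equilibrium needs no concavity, no smoothness and no central optimization. A public random threshold and a slowly growing status quo bias are enough. The number of rounds is polylogarithmic in the number of agents, and with expected feedback it is optimal up to logarithmic factors.

Several questions remain. The constants and the powers of $\ell$ are large and have not been optimized. With counterfactual and payoff feedback there is a polynomial gap in $\eps$ between Theorems~\ref{thm:main} and~\ref{thm:lower}. The rules rely on a common clock and public randomness, and the agents are assumed to follow them during learning. Finally, vector valued strategies with arbitrary private preferences are not covered.

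\begin{thebibliography}{99}\small
\bibitem{klb} A. Krishnan K.S., H. Le Cadre and A. Bu\v si\'c, ``Learning equilibria in coordination games via minorization-maximization,'' arXiv:2605.13644, 2026.
\bibitem{kmlb} A. Krishnan K.S., L. Malfoy, H. Le Cadre and A. Bu\v si\'c, ``Learning global equilibria in non-concave prospect theoretic games,'' arXiv:2611.12611, 2026.
\bibitem{cooper} R. Cooper, \emph{Coordination Games}. Cambridge University Press, 1999.
\bibitem{ms} D. Monderer and L. S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol. 14, 1996.
\bibitem{topkis} D. M. Topkis, \emph{Supermodularity and Complementarity}. Princeton University Press, 1998.
\bibitem{blume} L. E. Blume, ``The statistical mechanics of strategic interaction,'' \emph{Games and Economic Behavior}, vol. 5, 1993.
\bibitem{mardenshamma} J. R. Marden and J. S. Shamma, ``Revisiting log-linear learning: Asynchrony, completeness and payoff-based implementation,'' \emph{Games and Economic Behavior}, vol. 75, 2012.
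\bibitem{maddux} A. Maddux et al., ``Finite-time convergence to an $\epsilon$-efficient Nash equilibrium in potential games,'' arXiv preprint, 2024.
\bibitem{montanari} A. Montanari and A. Saberi, ``The spread of innovations in social networks,'' \emph{PNAS}, vol. 107, 2010.
\bibitem{ky} G. E. Kreindler and H. P. Young, ``Rapid innovation diffusion in social networks,'' \emph{PNAS}, vol. 111, 2014.
\bibitem{fmp} D. M. Frankel, S. Morris and A. Pauzner, ``Equilibrium selection in global games with strategic complementarities,'' \emph{Journal of Economic Theory}, vol. 108, 2003.
\bibitem{steiner} J. Steiner and C. Stewart, ``Contagion through learning,'' \emph{Theoretical Economics}, vol. 3, 2008.
\bibitem{edmonds} J. Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, 1970.
\bibitem{lovasz} L. Lov\'asz, ``Submodular functions and convexity,'' in \emph{Mathematical Programming: The State of the Art}, 1983.
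\bibitem{bach} F. Bach, ``Submodular functions: From discrete to continuous domains,'' \emph{Mathematical Programming}, vol. 175, 2019.
\bibitem{als} B. Axelrod, Y. P. Liu and A. Sidford, ``Near-optimal approximate discrete and continuous submodular function minimization,'' in \emph{SODA}, 2020.
\bibitem{hk} E. Hazan and S. Kale, ``Online submodular minimization,'' \emph{Journal of Machine Learning Research}, vol. 13, 2012.
\bibitem{jaleel} H. Jaleel and J. S. Shamma, ``Distributed submodular minimization and motion planning over discrete state space,'' \emph{IEEE Transactions on Control of Network Systems}, 2020.
\bibitem{cck} D. Chakrabarty, Y. Chen and S. Khanna, ``A polynomial lower bound on the number of rounds for parallel submodular function minimization,'' in \emph{FOCS}, 2021.
\bibitem{cgjs} D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, ``Parallel submodular function minimization,'' in \emph{NeurIPS}, 2023.
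\bibitem{thorup} M. Thorup, ``Fully-dynamic min-cut,'' \emph{Combinatorica}, vol. 27, 2007.
\bibitem{cqt} C. Chekuri, K. Quanrud and M. R. Torres, ``Densest subgraph: Supermodularity, iterative peeling, and flow,'' in \emph{SODA}, 2022.
\bibitem{dbw} J. C. Duchi, P. L. Bartlett and M. J. Wainwright, ``Randomized smoothing for stochastic optimization,'' \emph{SIAM Journal on Optimization}, vol. 22, 2012.
\bibitem{nesterov} Y. Nesterov, \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{fair} J. Li, D. Nanongkai, D. Panigrahi and T. Saranurak, ``Near-linear time approximations for cut problems via fair cuts,'' in \emph{SODA}, 2023.
\bibitem{linial} N. Linial, ``Locality in distributed graph algorithms,'' \emph{SIAM Journal on Computing}, vol. 21, 1992.
\bibitem{kt} D. Kahneman and A. Tversky, ``Prospect theory: An analysis of decision under risk,'' \emph{Econometrica}, vol. 47, 1979.
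\bibitem{tk} A. Tversky and D. Kahneman, ``Advances in prospect theory: Cumulative representation of uncertainty,'' \emph{Journal of Risk and Uncertainty}, vol. 5, 1992.
\bibitem{ak} P. Alimonti and V. Kann, ``Some APX-completeness results for cubic graphs,'' \emph{Theoretical Computer Science}, vol. 237, 2000.
\end{thebibliography}

\end{document}
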